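# Optimal Nonlinear Recovery with Fisher-Informed Surrogates for Navier–Stokes Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for PDE-constrained inversion can be trained on a few directional derivatives selected by a Fisher information matrix. The existing recovery guarantee for this practice is affine, and its nonlinear use assumes stable Jacobians and aligned Fisher subspaces. We remove these assumptions for initial-vorticity recovery in two-dimensional Navier–Stokes flow, at every viscosity and observation time. Suppose that the truth lies in an $H^s$ ball with $s>1$ and is observed by $n$ point sensors. Suppose also that the data, the surrogate, and its derivatives along $m$ Fisher directions computed at one arbitrary input have error at most $\delta$. We prove that gradient descent along these directions attains $L^2$ error
$$O\big(m^{-s/2}+n^{-s/2}+(\log 1/\delta)^{-s/2}\big)$$
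within $1/\delta$ steps. Each term is optimal. The basin of convergence does not shrink as $m$, $n$ and $1/\delta$ grow, and a fixed finite set of starting points serves every target. Every surrogate stationary point in the ball obeys the same bound, whatever the unsupervised derivatives are. The result is new even for the exact simulator, because the tangential cone condition of classical convergence theory fails for this problem.

## 1 Introduction

A gradient method that runs on a surrogate can stall far from the true parameter even when the surrogate predicts the field well. Fisher-informed neural operators (FINO; Anonymous, 2027) address this by supervising derivatives along the leading eigenvectors of an amortized Fisher matrix. Their largest reported gain is for the initial vorticity of a Navier–Stokes flow.

That example lies outside the available theory. The FINO analysis treats affine maps, and it transfers derivative accuracy to inversion through an assumed alignment of Fisher subspaces. There is also a more basic gap: to our knowledge, gradient descent is not known to converge for this problem even with the exact solver. The problem is nonconvex and exponentially ill posed. Two high-frequency perturbations can interact to produce a low-frequency signal far larger than their linear response, so Taylor remainders cannot be treated as small.

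We prove a nonlinear recovery theorem for this problem that covers the actual iterates, sparse sensors, noise and surrogate error.

**Contributions.**

- We prove that the likelihood gradient points toward the truth, up to an error that is summable along a descent trajectory (Proposition 1). This inequality replaces the tangential cone condition.
- We show that surrogates accurate along supervised directions have no spurious stationary points on bounded sets, and that gradient descent converges from a basin of fixed size (Theorem 1).
- We derive the required property of the supervised subspace from the Fisher spectrum (Theorem 2). The Fisher basis of any single input is order-optimal for all inputs.
- We prove matching lower bounds in the number of directions, the number of sensors and the noise level (Theorem 3). We also show that averaging the Fisher matrix can make its basis exponentially less efficient (Proposition 3).

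## 2 Preliminaries

### 2.1 Forward and observation models

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ and $A=-\Delta$. The space $H^j$ consists of mean-zero functions, with norm $\|\phi\|_j=\|A^{j/2}\phi\|_{L^2}$. We write $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Set $\mathcal K=\nabla^\perp A^{-1}$ and $B(\phi,\psi)=\mathcal K\phi\cdot\nabla\psi$. For a smooth mean-zero force $f$, let $\omega_a$ solve
$$\partial_t\omega+A\omega+B(\omega,\omega)=f,\qquad \omega(0)=a, \tag{1}$$
and define $\mathcal F(a)=\omega_a(T)$.

Fix $s>1$ and $R,T>0$. The truth $a^\star$ lies in $\mathcal B_R=\{\|a\|_s\le R\}$, and we write $\mathcal B=\mathcal B_{10R}$. No smallness is assumed. Any positive viscosity reduces to (1) by rescaling time and vorticity. Constants $c,C>0$ depend only on $(s,R,T,f)$.

The observation operator is a linear map $\mathcal R:H^2\to L^2(\mathbb T^2)$ of norm at most $3$. The sensors *resolve scale* $h\in[0,1]$ if
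$$\|\phi-\mathcal R\phi\|_0\le h\|\phi\|_1+h^2\|\phi\|_2 . \tag{S}$$
Full-field observation has $h=0$. For point sensors, divide the torus into $n$ equal squares, place a sensor anywhere in each, and let $\mathcal R\phi$ equal the sensor value on each square. The scaled Sobolev inequality gives (S) with $h=Cn^{-1/2}$ (Azouani et al., 2014).

The observed map is $\mathcal G=\mathcal R\mathcal F$, and the data satisfy $\|y-\mathcal G(a^\star)\|_0\le\delta\le1$.

### 2.2 Fisher information and recovery scales

Gradients, adjoints and orthogonality in parameter space refer to the $H^s$ inner product. These are the whitened coordinates of a Gaussian reference measure with covariance $A^{-s}$. With $J(a)=D\mathcal G(a)$, the amortized Fisher operator of a probability measure $\mu$ on $\mathcal B_R$ is
$$\bar H=\mathbb E_{a\sim\mu}\,[J(a)^*J(a)].$$
It is compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $V_m$ be the span of $m$ leading eigenvectors.

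Our estimates use
$$\varpi(t)=\big[\log(e^s+1/t)\big]^{-s/2},\qquad \epsilon_h=e^{-c_0/h^2},$$
with $\varpi(0)=\epsilon_0=0$. The constant $c_0>0$ is fixed small enough for the finitely many exponential bounds in the appendices. The function $\varpi$ is increasing and at most $1$. It satisfies $\varpi(Ct^c)\le C'\varpi(t)$ and $\varpi(t+t')\le C(\varpi(t)+\varpi(t'))$. Also $\varpi(\epsilon_h)\le Ch^s$.

## 3 Inversion with supervised directions

Let $V\subset H^s$ be the closed subspace of supervised directions, let $P$ be its orthogonal projector, and let $Q=I-P$. The directions *resolve scale* $h\in[0,1]$ if
$$\|v\|_0\le h^s\|v\|_s\qquad\text{for all }v\perp V. \tag{D}$$
Section 4.3 verifies (D) for Fisher subspaces.

The surrogate is any differentiable map $\mathcal G_{\rm nn}$ such that
$$\|\mathcal G_{\rm nn}(a)-\mathcal G(a)\|_0\le\delta,\qquad \|(D\mathcal G_{\rm nn}(a)-J(a))P\|_{\rm op}\le\delta\qquad(a\in\mathcal B). \tag{E}$$
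Nothing is assumed about its other derivatives. We minimize $\mathcal L_{\rm nn}(a)=\frac12\|\mathcal G_{\rm nn}(a)-y\|_0^2$ by
$$a_{k+1}=a_k-\eta\,P\nabla\mathcal L_{\rm nn}(a_k). \tag{2}$$
There is no penalty term and no projection onto a ball. For $V=H^s$ and $\mathcal G_{\rm nn}=\mathcal G$, this is the Landweber iteration, that is, plain adjoint-based data assimilation.

## 4 Theory: nonlinear recovery

Three questions organize the analysis. Does the likelihood gradient point toward the truth, and does a fixed subspace capture it? Do the iterates converge? How many Fisher directions are needed?

### 4.1 Direction and capture of the gradient

For an affine map, the inner product of the gradient with the parameter error equals the squared residual. This identity survives approximately.

**Proposition 1 (Gradient direction).** *Assume (S). For $a,b\in\mathcal B$, let $d=\mathcal G(a)-\mathcal G(b)$ and $g=J(a)^*d$. Then*
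$$\Big|\langle g,a-b\rangle_s-\|d\|_0^2\Big|\le C\,\|a-b\|_0\,\|a-b\|_s\,\|g\|_s+C\epsilon_h. \tag{3}$$

The error in (3) is proportional to the gradient, which can be far smaller than the residual. It also contains the weak norm $\|a-b\|_0$, which tends to zero as the data are fitted.

The proof writes the left side as a time integral that is quadratic in the difference of two flows and linear in the adjoint state. We show that the adjoint grows, in forward time, at most $3/2$ times as fast as the difference decays. The product is therefore controlled by its initial value. Classical backward-uniqueness estimates give a ratio $e^{CT}$, whereas the argument needs a ratio below $2$.

**Proposition 2 (Capture by a fixed subspace).** *Assume (D), and let $\kappa=C\epsilon_h$ with a suitable $C$.*

*(i) Gradients. For all $a\in\mathcal B$ and $\zeta\in L^2(\mathbb T^2)$,*
$$\|QJ(a)^*\zeta\|_s^2\le\|PJ(a)^*\zeta\|_s^2+\kappa^2\|\zeta\|_0^2. \tag{4}$$

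*(ii) Data. Let $a^\star,a_0\in\mathcal B_R$ and $v=Q(a_0-a^\star)$. Some $b\in a_0+V$ satisfies*
$$\|P(b-a^\star)\|_s\le\|v\|_s,\qquad\|\mathcal G(b)-\mathcal G(a^\star)\|_0\le\kappa\|v\|_s .$$

Up to an exponentially small term, one subspace holds half the energy of every likelihood gradient at every input. The observed effect of the omitted directions can also be reproduced by a bounded move in the supervised ones. Appendices B and C prove the two propositions.

### 4.2 Recovery error

**Theorem 1 (Nonlinear recovery).** *There are $\rho,\eta,C>0$, depending only on $(s,R,T,f)$, such that the following holds. Assume (S), (D) and (E), and set $\varepsilon=\delta+\epsilon_h$.*

*(i) No stalling. Every $a\in\mathcal B$ satisfies*
$$\|a-a^\star\|_0\le C\Big(\underbrace{\varpi(\|P\nabla\mathcal L_{\rm nn}(a)\|_s)}_{\text{optimization}}+\underbrace{\varpi(\delta)}_{\text{noise and surrogate}}+\underbrace{h^s}_{\text{resolution}}\Big).$$

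*(ii) Convergence. Let $\varepsilon\le\rho$, and let $a_0\in\mathcal B_R$ satisfy $\|\mathcal G(a_0)-y\|_0\le2\rho$. For $1\le k\le1/\varepsilon$, the iterates (2) remain in $\mathcal B$ and*
$$\|\mathcal G(a_k)-\mathcal G(a^\star)\|_0^2\le\frac Ck,\qquad\|a_k-a^\star\|_0\le C\varpi(1/k).$$
*If $\varepsilon=0$, this holds for every $k\ge1$. Otherwise the error at $k=\lfloor1/\varepsilon\rfloor$ is at most $C(\varpi(\delta)+h^s)$.*

*(iii) Initialization. There is a finite set $\mathcal A\subset\mathcal B_R$, depending only on $(s,R,T,f)$, whose best-fitting member satisfies the starting condition in (ii) for every $a^\star\in\mathcal B_R$ and $\delta\le\rho$.*

Part (i) applies to the output of any optimizer that ends in $\mathcal B$, including an unprojected one. It excludes the stalling seen in Figure 1 of Anonymous (2027). In part (ii), the basin is defined by a fixed data misfit, and $a_0$ need not be close to $a^\star$ in $H^s$. Appendix D gives the proof.

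### 4.3 The number of Fisher directions

**Theorem 2 (Fisher subspaces resolve small scales).** *Suppose that the sensors resolve scale $h_0$.*

*(i) For every probability measure $\mu$ on $\mathcal B_R$, the space $V_m$ satisfies (D) with $h^s\le C(h_0^s+\varpi(\lambda_{m+1}))$.*

*(ii) If $\mu$ is supported on $M$ inputs, then $\lambda_{m+1}\le Ce^{-cm/M}$.*

By part (i), it suffices to retain the Fisher eigenvalues above the error level $\delta$. Appendix E gives the proof. Applying Theorem 1 at the larger of the two scales gives the announced bound.

**Corollary 1.** *Use $n$ point sensors and the leading $m$ Fisher directions of any $M$ inputs in $\mathcal B_R$, and assume (E). Suppose that $n$, $m/M$ and $1/\delta$ exceed a fixed constant. Started from the best-fitting member of $\mathcal A$, iteration (2) attains*
$$\|a_k-a^\star\|_0\le C\Big((M/m)^{s/2}+n^{-s/2}+(\log1/\delta)^{-s/2}\Big) \tag{5}$$
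*at a prescribed step $k\le1/\delta$.*

For fixed $M$, the noise-limited accuracy is thus reached with $O(\log1/\delta)$ sensors and $O(\log1/\delta)$ derivative directions.

## 5 Sharpness and counterexamples

For fixed $M$, no term in (5) can be improved.

**Theorem 3 (Lower bounds).**

*(i) Directions. For every $m$-dimensional $V$ and every $\delta>0$, there are a smooth surrogate satisfying (E) and a truth in $\mathcal B_R$ with the following property. With exact data, $a_0=0$ meets the starting condition, but all gradient-descent iterates, projected or not, have error at least $c(m+1)^{-s/2}$.*

*(ii) Sensors. If $\mathcal R$ has rank at most $n$, two points of $\mathcal B_R$ at $L^2$ distance at least $cn^{-s/2}$ produce identical data.*

*(iii) Noise. For $0<\delta\le1$, two points of $\mathcal B_R$ at $L^2$ distance at least $c\varpi(\delta)$ produce data within $\delta$ of each other.*

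Classical Landweber theory assumes the tangential cone condition
$$\|\mathcal G(b)-\mathcal G(a)-J(a)(b-a)\|_0\le\vartheta\|\mathcal G(b)-\mathcal G(a)\|_0,\qquad\vartheta<1. \tag{6}$$
The next result shows that this theory does not give Theorem 1. It also shows that the dependence on $\mu$ in Theorem 2 is real.

**Proposition 3 (Two effects of mode interaction).** *Let $f=0$ and $\mathcal R=I$.*

*(i) Condition (6) fails in every $H^s$ neighborhood of $0$.*

*(ii) For some probability measure $\mu$ on $\mathcal B_R$ and all $m\ge2$,*
$$\sup_{a^\star\in\mathcal B_R}\operatorname{dist}_{L^2}(a^\star,V_m)\ge c(\log m)^{-s/2}.$$

A single-input Fisher basis achieves $m^{-s/2}$. Averaging can therefore require exponentially more directions for the same worst-case accuracy. Appendix F proves both results.

## 6 Related work

Derivative-informed operators were developed by O'Leary-Roseberry et al. (2023), and prior-averaged Fisher subspaces by Cui & Zahm (2021). Anonymous (2027) combines them and proves affine recovery bounds. Yao et al. (2026) bound the error of surrogate optimizers under strong convexity. Gai et al. (2026) analyze preconditioned Landweber iteration with neural surrogates, building on the theory of Hanke et al. (1995), which assumes (6). Other convergence results use related nonlinearity conditions (Deuflhard et al., 1998; Kindermann, 2016) or Hölder stability (de Hoop et al., 2012). Theorem 3(iii) rules out Hölder stability here.

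For Navier–Stokes initial data, Nickl & Titi (2024) prove logarithmic stability, posterior consistency and a logarithmic minimax lower bound for $f=0$. Our stability estimate (12) follows their argument, and Theorem 3(iii) extends their instability example to arbitrary forcing. They do not prove convergence of an algorithm. Cox (2013) gives sufficient conditions for uniqueness of critical points in variational assimilation for quasilinear equations. Ke et al. (2026) study preconditioned adjoint assimilation numerically. Carleman methods converge globally, but they solve a different problem for the whole space–time field and do not act through the forward map (Klibanov, 2015; Nguyen & Nguyen, 2026).

Several tools are borrowed. Dirichlet quotients come from Agmon & Nirenberg (1967) and Bardos & Tartar (1973). The conjugation in Lemma 1 adapts the averaging used by Sjöstrand (2000) for damped waves. Inequality (4) is an adjoint form of the squeezing property of Foias & Temam (1979). Our Lyapunov function adds a desingularizing term in the sense of Kurdyka (1998) to the squared error used by Hanke et al. (1995).

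## 7 Discussion and conclusion

For Navier–Stokes inversion, a fixed set of supervised derivatives suffices even though the local Fisher subspaces move. The basis only has to resolve the spatial scales that survive viscosity above the noise. Under that condition, gradient descent on the surrogate recovers the initial state as accurately as any method can, up to a constant.

**Limitations.** The constants and the size of $\mathcal A$ can be very large at high Reynolds number. We do not prove convergence from an arbitrary start. Iteration (2) uses the $H^s$ metric and stays in the supervised directions, whereas the FINO experiment optimizes all field coordinates. Assumption (E) is uniform, and we do not derive it from an average training loss. We use exact Fisher averages and do not analyze their randomized sketches. The argument is parabolic and does not cover Darcy flow or wave imaging.

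## A Frequency estimates

### A.1 Standard facts

We use classical regularity for (1) (Constantin & Foias, 1988; Henry, 1981). Uniformly over $a\in\mathcal B$, the solution is bounded in $C([0,T];H^s)$. For each $\tau>0$, both $\omega_a$ and $\partial_t\omega_a$ are bounded in every $C^j(\mathbb T^2)$ on $[\tau,T]$. The map $\mathcal F:H^s\to H^2$ is smooth, with derivatives bounded on bounded sets.

We consider linear equations
$$\partial_tz+Az+u\cdot\nabla z+Ez=0 \tag{7}$$
of two kinds.

- A *forward equation* has $u=\mathcal K\omega_a$ and $Ez=B(z,\omega_b)$, with $a,b\in\mathcal B$. The difference $\omega_a-\omega_b$ solves it. For $b=a$ it is the tangent equation, whose propagator we call $S(t',t)$.
- An *adjoint equation* is the $L^2$ adjoint of a tangent equation, written in reversed time.

In both cases $u$ is divergence free and $\|u\|_\infty\le U$ for a constant $U\ge1$. Also $\|E\|_{L^2\to L^2}\le C$. Indeed, $s>1$ places $\nabla\omega_b$ in $L^q$ for some $q>2$, and $\mathcal K$ maps $L^2$ into every $L^{q'}$ with $q'<\infty$.

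Forward equations have smooth coefficients on $[T/2,T]$, so parabolic smoothing gives
$$\|z(t')\|_j\le C(t'-t)^{-(j-i)/2}\|z(t)\|_i,\qquad T/2\le t<t'\le T,\quad-1\le i\le j\le3. \tag{8}$$
With the energy estimate, this yields $\|\mathcal G(a)-\mathcal G(b)\|_0\le C\|a-b\|_0$ and $\|J(a)v\|_0\le C\|v\|_0$.

The *frequency* of $\phi\ne0$ is $\Lambda(\phi)=\|\phi\|_1^2/\|\phi\|_0^2\ge1$. Jensen's inequality gives
$$\Lambda(\phi)^{s/2}\|\phi\|_0\le\|\phi\|_s,\qquad\|\phi\|_0\le\Lambda(\phi)^{s/2}\|\phi\|_{-s}. \tag{9}$$

We also use two facts about classical pseudodifferential operators (Taylor, 1981).

- The commutator of operators of orders $j$ and $j'$ has order $j+j'-1$. Its principal symbol is $-\mathrm i$ times the Poisson bracket of theirs.
- Suppose that $X$ has order $j$ and principal symbol bounded by $U_0|\xi|^j$. Then for every $U_1>U_0$,
$$\|Xz\|_{1-j}\le U_1\|z\|_1+C\|z\|_0. \tag{10}$$

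The constants are uniform over bounded families of symbols. We restrict all operators to mean-zero functions, which changes them by smoothing operators.

### A.2 Frequency is almost nonincreasing

**Lemma 1.** *Let $z$ solve (7) on $[t_1,t_2]\subset[0,T]$, with $0\ne z(t_1)\in H^1$. Then $z$ never vanishes, and:*

*(a) $\big|\frac{d}{dt}\log\|z\|_0+\Lambda(z)\big|\le C$.*

*(b) For every $\theta>0$, $\ \Lambda(z(t_2))\le(1+\theta)\Lambda(z(t_1))+C_\theta$. In particular, $\Lambda(z(t_2))\le C\Lambda(z(t_1))$.*

*Proof.* Part (a) is the energy identity. If $\partial_tz+Az=\psi$ and $\Lambda=\Lambda(z)$, differentiation gives
$$\|z\|_0^2\,\Lambda'=-2\|(A-\Lambda)z\|_0^2+2\operatorname{Re}\langle\psi,(A-\Lambda)z\rangle\le\tfrac12\|\psi\|_0^2. \tag{11}$$
Hence $\Lambda'\le C\Lambda$ while $z\neq0$, and (a) then prevents vanishing.

For (b), we conjugate the drift to its average along straight lines. We allow complex-valued functions. Fix $L$ large and $\tau$ small so that
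$$\exp(16U^2\tau+5UT/L)\le1+\theta.$$
In the rest of this proof, $C$ may depend on $\theta$. Let
$$\chi(t)=\min\big\{1,\ (\operatorname{dist}(t,\{t_1,t_2\})/\tau-1)_+\big\},\qquad t\in[t_1,t_2].$$
Then $\chi$ is supported in $[\tau,T-\tau]$, where $u$ is smooth. Also $|\chi'|\le1/\tau$, and $\{\chi<1\}$ has measure at most $4\tau$. With $\hat\xi=\xi/|\xi|$, define
$$\gamma=\frac12\int_0^L\Big(1-\frac\alpha L\Big)u(t,x+\alpha\hat\xi)\cdot\hat\xi\,d\alpha,\qquad\beta=\frac1L\int_0^Lu(t,x+\alpha\hat\xi)\cdot\xi\,d\alpha .$$
On these integrands, $\hat\xi\cdot\nabla_x$ acts on $u$ as $\partial_\alpha$. Integrating in $\alpha$ gives
$$u\cdot\xi+2\xi\cdot\nabla_x\gamma=\beta,\qquad|\beta|\le U|\xi|,\qquad|2\xi\cdot\nabla_x\beta|\le4U|\xi|^2/L.$$

Let $\Gamma=\chi\operatorname{Op}(\gamma)$. It has order zero, so $e^{\pm\Gamma}$ is bounded on each $H^j$. Taylor's formula gives
$$e^\Gamma Ae^{-\Gamma}=A+[\Gamma,A]+\int_0^1(1-\alpha)e^{\alpha\Gamma}[\Gamma,[\Gamma,A]]e^{-\alpha\Gamma}d\alpha.$$
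The operators $[\Gamma,[\Gamma,A]]$, $[\Gamma,u\cdot\nabla]$ and $\partial_t\Gamma$ have order zero. Therefore $\tilde z=e^\Gamma z$ solves
$$\partial_t\tilde z+A\tilde z+\Sigma\tilde z+E_1\tilde z=0,\qquad\|E_1\|_{L^2\to L^2}\le C,$$
where $\Sigma$ is the skew-symmetric part of $u\cdot\nabla+[\Gamma,A]$. The latter operator has the purely imaginary principal symbol $\mathrm i\,[(1-\chi)u\cdot\xi+\chi\beta]$. Its symmetric part thus has order zero and is included in $E_1$.

Write $\tilde\Lambda=\Lambda(\tilde z)$. At all times $\|\Sigma\tilde z\|_0\le2U\|\tilde z\|_1+C\|\tilde z\|_0$. This is immediate where $\chi=0$, and it follows from (10) elsewhere. So (11) gives $\tilde\Lambda'\le4U^2\tilde\Lambda+C$.

Where $\chi=1$, the commutator $[A,\Sigma]$ has principal symbol $2\xi\cdot\nabla_x\beta$. Skew-symmetry and (10) give
$$\big|2\operatorname{Re}\langle\Sigma\tilde z,(A-\tilde\Lambda)\tilde z\rangle\big|=\big|\langle[A,\Sigma]\tilde z,\tilde z\rangle\big|\le\frac{5U}L\|\tilde z\|_1^2+C\|\tilde z\|_0^2.$$
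The $E_1$ term is absorbed by the negative square in (11). Thus $\tilde\Lambda'\le5U\tilde\Lambda/L+C$ at these times. Since $\tilde z=z$ at $t_1$ and $t_2$, Grönwall's inequality proves (b). ∎

### A.3 Sensors and stability

**Lemma 2.** *Assume (S), and let $\sigma\in(0,\frac12]$. Every forward solution on $[0,T]$ with $z(0)\in H^1$ satisfies at least one of the following:*

*(a) $h\|z(T)\|_1+h^2\|z(T)\|_2\le\sigma\|z(T)\|_0$;*

*(b) $\|z(T)\|_2\le Ce^{-c_\sigma/h^2}\|z(0)\|_0$.*

*Moreover, if $\|z(0)\|_s\le\max\{1,20R\}$, then*
$$\|z(0)\|_0\le C\varpi(\|\mathcal Rz(T)\|_0+\epsilon_h). \tag{12}$$

*Proof.* Assume $z\ne0$ and put $N=\Lambda(z(T/2))$. By Lemma 1, $\Lambda(z)\le CN$ on $[T/2,T]$, so $\|z(T-T/(2N))\|_0\le C\|z(T)\|_0$. Then (8) gives $\|z(T)\|_j\le CN^{j/2}\|z(T)\|_0$ for $j=1,2$. Hence (a) holds if $h^2N\le c\sigma^2$.

Otherwise Lemma 1 gives $\Lambda(z)\ge c\sigma^2/h^2$ on $[0,T/2]$. Then $\|z(T/2)\|_0\le Ce^{-c_\sigma/h^2}\|z(0)\|_0$, and (8) gives (b).

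For (12), we may rescale so that $\|z(0)\|_s\le1$. Put $x=1/\|z(0)\|_0\ge1$. By (9), $\Lambda(z(0))\le x^{2/s}$, so Lemma 1 gives
$$\|z(T)\|_0\ge x^{-1}e^{-Cx^{2/s}}\ge e^{-C'x^{2/s}}.$$
Thus $1/x\le C\varpi(\|z(T)\|_0)$. The dichotomy with $\sigma=\frac12$ gives $\|z(T)\|_0\le2\|\mathcal Rz(T)\|_0+C\epsilon_h$. ∎

## B Proof of Proposition 1

For $\zeta\in L^2(\mathbb T^2)$ and $t<T$, define the adjoint state at $a$ by
$$\langle p(t),\phi\rangle=\langle\zeta,\mathcal RS(T,t)\phi\rangle. \tag{13}$$
By (8), $p(t)\in H^1$ for $T/2\le t<T$. It solves the adjoint equation, so Lemma 1 applies to $p$ with time running backward. Also $J(a)^*\zeta=A^{-s}p(0)$, whose $H^s$ norm is $\|p(0)\|_{-s}$.

Assume $a\ne b$. Let $w=\omega_a-\omega_b$, $w_0=a-b$ and $r=w(T)$, and take $\zeta=d=\mathcal Rr$. The function $w$ solves the tangent equation at $a$ with source $B(w,w)$. Duhamel's formula gives
$$\|d\|_0^2-\langle g,w_0\rangle_s=\int_0^T\langle p,B(w,w)\rangle\,dt. \tag{14}$$

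Apply Lemma 2 to $w$, with a constant $\sigma$ chosen in Step 1. In case (b), both $\|d\|_0$ and $\|g\|_s$ are at most $C\epsilon_h$, and (3) follows. We therefore assume case (a). Set
$$N=\Lambda(r),\qquad t_*=T-\frac T{20N}.$$
Then $h^2N\le\sigma^2$ and $\|\mathcal Rr-r\|_0\le\sigma\|r\|_0$.

**Step 1: comparison of frequencies.** Let $q$ solve the adjoint equation with $q(T)=r$. For $\psi=S(T,t_*)\phi$ and $j\in\{0,1\}$, (S) and (8) give
$$\begin{aligned}|\langle p(t_*)-q(t_*),\phi\rangle|&=|\langle\mathcal Rr-r,\psi\rangle+\langle\mathcal Rr,\mathcal R\psi-\psi\rangle|\\&\le\|r\|_0\big(\sigma\|\psi\|_0+2h\|\psi\|_1+2h^2\|\psi\|_2\big)\\&\le C\sigma N^{j/2}\|r\|_0\|\phi\|_{-j}.\end{aligned}$$
Lemma 1 gives $\|q(t_*)\|_0\ge c\|r\|_0$. With $C$ independent of $\sigma$, we obtain
$$\|p(t_*)\|_0\ge(1-C\sigma)\|q(t_*)\|_0,\qquad\Lambda(p(t_*))^{1/2}\le\frac{\Lambda(q(t_*))^{1/2}+C\sigma N^{1/2}}{1-C\sigma}.$$
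Apply Lemma 1(b) with $\theta=1/20$, first to $q$ and then to $p$, and fix $\sigma$ sufficiently small. Apply it also to $w$ with $\theta=1/5$. For $0\le t\le t_*$, this yields
$$\Lambda(p(t))\le\tfrac54N+C,\qquad\Lambda(w(t))\ge\tfrac56N-C,\qquad\|p(t_*)\|_0\ge c\|r\|_0. \tag{15}$$
In particular, $\Lambda(p)\le\frac32\Lambda(w)+C$ on $[0,t_*]$.

**Step 2: the interval $[0,t_*]$.** Let $Y=\|w\|_0^2\|p\|_0$. By Lemma 1(a),
$$Y'\le(-2\Lambda(w)+\Lambda(p)+C)Y\le\big(-\tfrac12\Lambda(w)+C\big)Y.$$
Hence $\int_0^{t_*}\Lambda(w)Y\,dt\le CY(0)$. Integration by parts and $\|\mathcal Kw\|_\infty\le C\|w\|_1$ give
$$|\langle p,B(w,w)\rangle|\le C\|w\|_0\|w\|_1\|p\|_1\le C\Lambda(w)Y.$$
This interval thus contributes at most $CY(0)$ to (14).

**Step 3: the interval $[t_*,T]$.** Here $t\ge0.95T$, so (13) and (8) give
$$|\langle p,B(w,w)\rangle|\le C\|r\|_0\|B(w,w)\|_2\le C\|r\|_0\|w(t)\|_3^2\le C\|r\|_0\|w(0.9T)\|_0^2.$$
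By (15) and Lemma 1(a),
$$\|r\|_0\le Ce^{5TN/4}\|p(0)\|_0,\qquad\|w(0.9T)\|_0^2\le Ce^{-3TN/2}\|w_0\|_0^2.$$
This interval also contributes at most $CY(0)$.

**Step 4: change of norms.** Since $\Lambda(p(0))\le C\Lambda(w_0)$, the inequalities (9) give
$$Y(0)\le C\|w_0\|_0^2\,\Lambda(w_0)^{s/2}\|p(0)\|_{-s}\le C\|w_0\|_0\|w_0\|_s\|g\|_s.\qquad∎$$

## C Proof of Proposition 2

If $h=0$, then $Q=0$ and both claims are trivial. Let $h>0$.

**Part (i).** Define $p$ by (13), and let $g=J(a)^*\zeta$. We may assume $g\neq0$. By (D),
$$\|Qg\|_s=\sup_{v\perp V,\ \|v\|_s\le1}\langle p(0),v\rangle\le h^s\|p(0)\|_0 .$$
If $h^2\Lambda(p(0))\le\frac14$, then (9) gives $\|Qg\|_s\le\frac12\|g\|_s$, and so $\|Qg\|_s\le\|Pg\|_s$.

Otherwise Lemma 1 gives $\Lambda(p(t))\ge c/h^2$ on $[0,T/2]$. Then
$$\|p(0)\|_0\le Ce^{-c/h^2}\|p(T/2)\|_0\le C\epsilon_h\|\zeta\|_0,$$
where the last step uses (8). In both cases (4) holds.

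**Part (ii).** For $a\in\mathcal B$, define
$$W(a)=J(a)PJ(a)^*+\kappa^2I,\qquad\zeta(a)=W(a)^{-1}J(a)v.$$
Since $v=Qv$, inequality (4) gives
$$\langle W\zeta,\zeta\rangle=\langle v,QJ^*\zeta\rangle_s\le\|v\|_s\langle W\zeta,\zeta\rangle^{1/2}.$$
Therefore
$$\|PJ^*\zeta\|_s^2+\kappa^2\|\zeta\|_0^2\le\|v\|_s^2. \tag{16}$$

Solve $\dot b=v-PJ(b)^*\zeta(b)$ with $b(0)=a^\star$. The vector field is Lipschitz on $\mathcal B$, and its norm is at most $\sqrt2\|v\|_s<3R$. The solution thus exists on $[0,1]$ and stays in $\mathcal B_{4R}$. It satisfies $Qb(1)=Qa_0$ and
$$\frac d{dt}\mathcal G(b)=Jv-JPJ^*\zeta=\kappa^2\zeta.$$
Integrating and using (16) proves both bounds for $b(1)$. ∎

## D Proof of the recovery theorem

**Part (i).** Take $b=a^\star$ in Proposition 1. Then (3), (4) and (E) give, in turn,
$$\|d\|_0^2\le C(\|g\|_s+\varepsilon)\le C(\|Pg\|_s+\varepsilon)\le C(\|P\nabla\mathcal L_{\rm nn}(a)\|_s+\varepsilon).$$
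Apply (12) to $\omega_a-\omega_{a^\star}$ and use the properties of $\varpi$.

**Part (ii).** We take $\rho,\eta\le1$ and fix them in Step 3. Until then, constants do not depend on them.

*Step 1: a target in the search space.* Take $b\in a_0+V$ from Proposition 2(ii). Then
$$\|b\|_s\le4R,\qquad\|\mathcal G(b)-y\|_0\le C\varepsilon,\qquad\|a_0-b\|_s\le\|P(a_0-a^\star)\|_s+\|v\|_s\le3R.$$
Define $\ell(a)=\frac12\|\mathcal G(a)-\mathcal G(b)\|_0^2$, and write
$$\ell_k=\ell(a_k),\qquad x_k=\ell_k+\varepsilon,\qquad g_k=P\nabla\ell(a_k),\qquad\tilde g_k=P\nabla\mathcal L_{\rm nn}(a_k).$$
If $x_k=0$, then $\varepsilon=0$ and the iteration has stopped at $b=a^\star$. We therefore assume $x_k>0$.

Suppose that $\|a_k-b\|_s\le4R$. By (E), $\|\tilde g_k-g_k\|_s\le C\varepsilon$. For small $\eta$ the step has length at most $R$, so it stays in $\mathcal B$. Since $\nabla\ell$ is Lipschitz there, for small $\eta$ we have
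$$\ell_{k+1}\le\ell_k-\eta\langle g_k,\tilde g_k\rangle_s+\tfrac\eta2\|\tilde g_k\|_s^2\le\ell_k-\tfrac\eta2\|g_k\|_s^2+C\eta\varepsilon^2. \tag{17}$$
Estimate (12) gives $\|a_k-b\|_0\le C\varpi(x_k)$. Estimate (4) gives $\|\nabla\ell(a_k)\|_s\le\sqrt2\|g_k\|_s+C\varepsilon$. Since $a_k-b\in V$, Proposition 1 now yields
$$\langle g_k,a_k-b\rangle_s\ge2\ell_k-C_1\varpi(x_k)\|g_k\|_s-C\varepsilon. \tag{18}$$

*Step 2: a Lyapunov function.* Let
$$\varphi(x)=\int_0^x\frac{\varpi(t)^2}t\,dt .$$
The integral converges because $s>1$. The function $t\log^s(e^s+1/t)$ is increasing, so $\varphi$ is concave. Also $0<\varphi'(x)\le1/x$.

We have $\|\tilde g_k\|_s^2\le Cx_k$, so $\eta\|\tilde g_k\|_s^2\le x_k$ for small $\eta$. Young's inequality gives
$$2C_1\varpi(x_k)\|g_k\|_s\le x_k+C_1^2\varphi'(x_k)\|g_k\|_s^2.$$
Expanding the square and using (18), we obtain
$$\|a_{k+1}-b\|_s^2\le\|a_k-b\|_s^2-2\eta\ell_k+\eta C_1^2\varphi'(x_k)\|g_k\|_s^2+C\eta\varepsilon.$$
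Concavity, (17) and $\varepsilon\varphi'(x_k)\le1$ give
$$\varphi(x_{k+1})\le\varphi(x_k)-\tfrac\eta2\varphi'(x_k)\|g_k\|_s^2+C\eta\varepsilon.$$
Hence $\Psi_k=\|a_k-b\|_s^2+2C_1^2\varphi(x_k)$ satisfies
$$\Psi_{k+1}\le\Psi_k-2\eta\ell_k+C_2\eta\varepsilon. \tag{19}$$

*Step 3: induction and rate.* Fix $\eta$ as small as required above, with $C_2\eta\le6R^2$. Since $x_0\le C\rho$, we can fix $\rho$ so that $\Psi_0\le10R^2$. By induction, (19) gives $\Psi_k\le16R^2$ for all $k\le1/\varepsilon$. This justifies the supposition $\|a_k-b\|_s\le4R$ at every step.

Summing (19) gives $\sum_{j<k}\ell_j\le C$. By (17) and $\varepsilon\le1/k$,
$$\ell_k\le\min_{j<k}\ell_j+Ck\varepsilon^2\le C/k.$$
Thus $\|\mathcal G(a_k)-\mathcal G(a^\star)\|_0^2\le C/k$, and (12) gives $\|a_k-a^\star\|_0\le C\varpi(1/k)$. For $k=\lfloor1/\varepsilon\rfloor$ we have $\varpi(1/k)\le\varpi(2\varepsilon)\le C(\varpi(\delta)+h^s)$.

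**Part (iii).** The ball $\mathcal B_R$ is compact in $L^2$, and $\|\mathcal G(a)-\mathcal G(b)\|_0\le C\|a-b\|_0$ on it. Let $\mathcal A$ be a finite $\rho/C$-net. ∎

## E Proof of Theorem 2

**Part (i).** Let $v\perp V_m$ with $\|v\|_s=1$. Then $\mathbb E_\mu\|J(a)v\|_0^2\le\lambda_{m+1}$, so some $a\in\mathcal B_R$ has $\|J(a)v\|_0^2\le\lambda_{m+1}$. Applying (12) to the tangent equation at this $a$ gives
$$\|v\|_0\le C\varpi(\lambda_{m+1}^{1/2}+\epsilon_{h_0})\le C(\varpi(\lambda_{m+1})+h_0^s).$$
Since also $\|v\|_0\le1$, we may take $h\le1$.

**Part (ii).** Let $j=\lfloor m/M\rfloor$, and let $P$ project onto the first $j$ eigenfunctions of $A$. The $(j+1)$st eigenvalue of $A$ is comparable to $j+1$, so their span satisfies (D) with $h^2\le C/(j+1)$. Inequality (4) gives
$$JJ^*\preceq2JPJ^*+\kappa^2I,\qquad\kappa\le Ce^{-cm/M}.$$
The $(j+1)$st singular value of each $J(a)$ is therefore at most $\kappa$. So each $J(a)^*J(a)$ is within $\kappa^2$ of an operator of rank at most $j$. Averaging shows that $\bar H$ is within $\kappa^2$ of an operator of rank at most $Mj\le m$. ∎

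## F Proofs for Section 5

**Proof of Theorem 3.** (i) Choose $a^\star$ in the span of the first $m+1$ eigenfunctions of $A$ and $L^2$-orthogonal to $V$. Take $\|a^\star\|_s$ to be a constant small enough for the starting condition. Every point of $V$ then has error at least $\|a^\star\|_0\ge c(m+1)^{-s/2}$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. Define
$$\mathcal G_{\rm nn}(a)=\mathcal G\big(a-\chi(\|Qa\|_s^2/t^2)\,Qa\big).$$
The argument of $\mathcal G$ is displaced by at most $t$, and the displacement does not depend on $Pa$. So (E) holds for small $t$. On $V$ we have $D\mathcal G_{\rm nn}Q=0$, so descent from $0$ never leaves $V$.

(ii) Apply the Borsuk–Ulam theorem to $\mathcal G$ on the sphere $\|a\|_s=R$ in the span of the first $n+1$ eigenfunctions. It gives $a$ with $\mathcal G(a)=\mathcal G(-a)$, and $\|a\|_0\ge cn^{-s/2}$.

(iii) Let $V$ consist of the Fourier modes with $|\xi|<K$, for an integer $K\ge1$. Then (D) holds with $h=1/K$. Let $a^\star$ be the multiple of $\cos Kx_1$ with $\|a^\star\|_s=R$, and let $a_0=0$. Proposition 2(ii) gives $b\in V\cap\mathcal B_R$ with
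$$\|\mathcal G(b)-\mathcal G(a^\star)\|_0\le Ce^{-c_0K^2},\qquad\|b-a^\star\|_0\ge RK^{-s}.$$
Take the smallest $K$ for which $Ce^{-c_0K^2}\le\delta$. ∎

**Proof of Proposition 3.** For $f=0$ we have $\mathcal F(0)=0$, $J(0)=e^{-TA}$ and
$$D^2\mathcal F(0)[\phi,\psi]=-\int_0^Te^{-(T-t)A}\big[B(e^{-tA}\phi,e^{-tA}\psi)+B(e^{-tA}\psi,e^{-tA}\phi)\big]dt.$$
Let $\phi_j=\cos(jx_2+\alpha)$ and $\psi_j=\cos(x_1+jx_2)$. Their self-interactions vanish. The Fourier coefficient of $D^2\mathcal F(0)[\phi_j,\psi_j]$ at $(1,0)$ comes only from the modes $(0,-j)$ and $(1,j)$. For every phase $\alpha$, its modulus is
$$\frac j4\Big(\frac1{j^2}-\frac1{j^2+1}\Big)\int_0^Te^{-(T-t)-(2j^2+1)t}dt\ge cj^{-5}.$$
Set $t_j=j^{-3s-6}$.

(i) Let $b_j=t_j(\phi_j+\psi_j)$, which tends to $0$ in $H^s$. The third-order Taylor remainder is $O(t_j^2j^{-6})$, while $\|J(0)b_j\|_0\le Ce^{-Tj^2}$. Hence $\|\mathcal F(b_j)\|_0\ge ct_j^2j^{-5}$ for large $j$, and
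$$\frac{\|\mathcal F(b_j)-J(0)b_j\|_0}{\|\mathcal F(b_j)\|_0}\to1.$$

(ii) The same expansion gives $\|J(t_j\phi_j)\psi_j\|_0\ge ct_jj^{-5}$ for $j\ge j_0$. Take $j_0$ large enough that also $t_j\phi_j\in\mathcal B_R$. Let $\mu$ be the law of $t_j\phi_j$, where $\alpha$ is uniform and $j\ge j_0$ has probability proportional to $j^{-2}$.

Both $\mu$ and equation (1) are translation invariant, so $\bar H$ is a real, even Fourier multiplier. Its eigenvalue on $\psi_j$ is at least $cj^{-C}$, and hence $\lambda_m\ge cm^{-C}$.

Functions of $x_2$ alone evolve by the heat equation. The eigenvalue of $\bar H$ on $\cos Kx_2$ is therefore $K^{-2s}e^{-2TK^2}$. This is smaller than $\lambda_m$ for some $K\le C\sqrt{\log m}$. Then $\cos Kx_2$ is orthogonal to $V_m$ in $H^s$, and also in $L^2$ because it is an eigenfunction of $A$. Its multiple of $H^s$ norm $R$ has $L^2$ distance $RK^{-s}\ge c(\log m)^{-s/2}$ from $V_m$. ∎
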